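# On Optimal Steady-State Operation – Generic Strict Dissipativity and Polynomial Storage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict dissipativity with a smooth storage function is a standard hypothesis in infinite-horizon optimal control. We show that it is generically equivalent to the requirement that no trajectory has a lower average cost than the steady state. We work in continuous time with smooth data, at least one input, relaxed controls, and compact constraints satisfying a linear independence condition. The dynamics are perturbed by an affine map, the constraints by a common offset, and the cost by a linear term and a multiple of the squared norm. For almost every such perturbation, optimal operation at a steady state implies strict dissipativity with a quadratic margin and a *polynomial* storage function on the whole constraint set. No controllability or reachability is assumed, and input and state constraints may be active. For polynomial data, the sum-of-squares hierarchy for the optimal average cost is then exact at a finite degree. If the dynamics are not perturbed, the same conclusions hold under three rank conditions at the steady state. We also give conditions under which the adjoints converge to the steady-state multiplier.

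## 1 Introduction

The linear-quadratic theory of Willems (1971) links a property of trajectories to a finite algebraic certificate. If no periodic motion of a controllable linear system has negative cost, then a quadratic storage function proves this, and a matrix inequality finds it. Dissipativity itself extends to nonlinear systems (Willems, 1972). In its strict form it has become the main hypothesis of turnpike theory and of economic Model Predictive Control (MPC), see Angeli et al. (2012) and Grüne (2022).

In the nonlinear theory, however, three gaps separate the trajectory property from a certificate. Optimal operation at steady state is known to imply dissipativity only on sets where the system is controllable. Dissipativity does not imply strict dissipativity. Finally, the storage functions given by converse theorems are value functions, which need not be continuous.

These gaps matter. Faulwasser and Kellett (2021) relate strict dissipativity of Optimal Control Problems (OCPs) to stability and to the transversality problem of Halkin (1974). Their equivalence theorem presupposes a twice differentiable storage function, and they raise the question of how regular storage functions are. Numerical tests ask for even more, as they search for a polynomial storage function by Sum-Of-Squares (SOS) programming (Faulwasser et al., 2017).

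This paper closes all three gaps outside a set of measure zero. We take any smooth OCP with compact, regular constraints and at least one input, admit relaxed controls, and embed the OCP in an explicit finite-dimensional family. For almost every member that has a steady state, exactly one of two things happens. Either some trajectory outperforms all steady states on average, or the OCP is strictly dissipative with a polynomial storage function. For polynomial data the second case has an SOS certificate. Examples show that the exceptional set cannot be omitted.

Section 2 states the problem. Section 3 constructs the storage function, shows that the hypotheses of the construction hold generically, and arrives at the main result, Theorem 7. A detailed comparison with the literature is postponed to Section 4, and Section 5 concludes.

## 2 Problem statement

Let $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ with $n,m\ge1$. We consider OCPs with finite or infinite horizon,

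$$\min\int_0^T\ell(z)\,dt\quad\text{subject to}\quad\dot x=f(z),\quad z\in\mathbb Z\doteq\{g\le0\},\tag{1}$$

where $g=(g_1,\dots,g_{n_g})$. The projection of $\mathbb Z$ onto the states is $\mathbb X$. The data belong to the family

$$f=f^0+Mz+d,\qquad g=g^0-r\mathbf 1,\qquad\ell=\ell^0+a|z|^2+c^\top z.\tag{2}$$

Here $M$ is a matrix, $d$ and $c$ are vectors, $a\in\mathbb R$, and $|r|<r_0$. "Almost every" refers to Lebesgue measure on these parameters. We call $g_i$ a *state constraint* if it does not depend on $u$, and *mixed* otherwise.

**Assumption 1.** The functions $f^0,g^0,\ell^0$ are $\mathcal C^\infty$. For $|r|<r_0$ the set $\mathbb Z$ is compact. At each of its points, the gradients of the active state constraints are linearly independent, and so are the $u$-gradients of the active mixed constraints.

This assumption, which covers box constraints, is in force throughout.

A *trajectory* consists of a Lipschitz curve $x(\cdot)$ and a measurable family of probability measures $\nu_t$ on $\{z\in\mathbb Z: x=x(t)\}$ with $\dot x=\int f\,d\nu_t$. Its initial state is arbitrary. We abbreviate $\iint\varphi\,d\nu_t\,dt$ by $\int\varphi\,dt$. A trajectory is *ordinary* if the $\nu_t$ are Dirac measures. Under Filippov's convexity condition, every trajectory can be replaced by an ordinary one with the same states and no larger cost.

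### 2.1 Steady states

A *steady state* is a point $\bar z=(\bar x,\bar u)\in\mathbb Z$ with $f(\bar z)=0$. The steady-state problem is

$$\min\ \ell(z)\quad\text{subject to}\quad f(z)=0,\quad g(z)\le0.\tag{3}$$

Let $I$ index the constraints active at $\bar z$. Let $[A\ B]$ and $G$ be the Jacobians of $f$ and $g_I$ at $\bar z$. Listing state constraints first, write

$$G=[C\ D]=\begin{bmatrix}C_1&0\\C_2&D_2\end{bmatrix},\qquad\Pi(s)=\begin{bmatrix}A-s\,\mathrm{Id}&B\\C&D\end{bmatrix},\qquad\tilde D=\begin{bmatrix}C_1B\\D_2\end{bmatrix}.$$

**Definition 1 (Regular steady state).** A steady state is *regular* if

- (R1) $\Pi(s)$ has full row rank for all $s\in i\mathbb R$;
- (R2) $(A,B)$ is controllable;
- (R3) $\tilde D$ has full row rank.

If no constraint is active, regularity is Kalman's rank condition. Condition (R3) says that the active state constraints have order one. A regular steady state need not be locally controllable by admissible inputs, since all inputs may be saturated.

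If $\bar z$ solves (3) and $\Pi(0)$ has full row rank, there are unique multipliers with

$$\nabla\ell(\bar z)+[A\ B]^\top\bar\lambda+G^\top\bar\mu=0,\qquad\bar\mu\ge0.\tag{4}$$

*Strict complementarity* means $\bar\mu_i>0$ for all $i\in I$.

### 2.2 Dissipativity and optimal operation

Fix a steady state $\bar z$ and put $q(z)\doteq|z-\bar z|^2$.

**Definition 2 (Dissipativity).** The OCP is *dissipative* at $\bar z$ if some function $S:\mathbb X\to[0,\infty)$ satisfies

$$S(x(T))-S(x(0))\le\int_0^T\ell-\ell(\bar z)\,dt\tag{DI}$$

along all trajectories. A *polynomial strict storage function* is a polynomial $S$ such that, for some $\gamma>0$,

$$\nabla S(x)^\top f(z)\le\ell(z)-\ell(\bar z)-\gamma q(z)\qquad\text{for all }z\in\mathbb Z.\tag{sDI}$$

**Definition 3 (Optimal operation).** We use the following properties of a cost $\ell$ at $\bar z$.

- **(OP)** *Optimal operation.* Every trajectory on $[0,\infty)$ satisfies $\liminf_{T\to\infty}\frac1T\int_0^T\ell\,dt\ge\ell(\bar z)$.
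- **(CO)** *Calm optimal operation.* There are $K_0,\delta_0>0$ such that, for $0\le\delta\le\delta_0$, this lower limit is at least $\ell(\bar z)-K_0\delta$ along every trajectory in the enlarged set $\{g\le\delta\mathbf 1\}$.
- **(LC)** *Loop condition.* For every $\eta>0$ there is $\rho>0$ such that $\int_0^T\ell-\ell(\bar z)\,dt\ge-\eta$ along every trajectory with $|x(0)-\bar x|<\rho$ and $|x(T)-\bar x|<\rho$.

Clearly (sDI) ⇒ (DI) ⇒ (OP), and (OP) implies that $\bar z$ solves (3). A storage function that is continuous at $\bar x$ gives (LC). The following examples show what can prevent a converse.

**Example 1 (No polynomial storage).** Let $\dot x=(1+x^2)u$ and $\ell=u+u^2$ with $|x|,|u|\le1$. The origin is regular, and $S=\arctan x+\pi/2$ satisfies (DI). Testing small inputs of both signs shows that every $\mathcal C^1$ storage function has $S'=1/(1+x^2)$. So none is polynomial. Moreover, no strict inequality holds, because all steady states have the same cost.

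**Example 2 (A profitable loop).** Let $e(x)=x_2^2/2-x_1^2/2+x_1^3/3$ and
$$\dot x=(x_2,\ x_1-x_1^2)^\top-e\nabla e,\qquad\ell=u^2-x_1,$$
with $|u|\le1$ and $\frac14\le|x-(1,0)|\le2$. Since $\frac d{dt}e^2=-2e^2|\nabla e|^2$, every invariant probability measure on the annulus is carried by $\{e=0\}$. The only recurrent point there is the saddle $x=0$. Hence (OP) holds at the origin, as does (R1).

The level set $\{e=0\}$ contains a homoclinic loop in $\{x_1>0\}$, whose cost is negative. Thus (LC) fails and no storage function is continuous. This persists under small changes of $(r,a,c)$.

## 3 Results

In Sections 3.1 and 3.2 the data are fixed, and we normalize $\bar z=0$ and $\ell(0)=0$. The letter $K$ denotes constants that may change from line to line.

### 3.1 Construction of polynomial storage functions

**Lemma 1 ((OP) with a margin ⇒ local storage).** *Let (R1) and strict complementarity hold, and let $\ell-\varepsilon q$ satisfy (OP) for some $\varepsilon>0$. Then there are a quadratic polynomial $S_1$ and constants $\gamma\in(0,\varepsilon/3]$, $R>0$ such that*

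$$L\doteq\ell-\nabla S_1^\top f\ge2\gamma\,(q+|g_I|)\qquad\text{on }\mathbb Z\cap\{|x|\le R\}.\tag{5}$$

*Proof.* Put $\Lambda=\ell-\varepsilon q+\bar\lambda^\top f+\bar\mu^\top g_I$ and $Q=\nabla^2\Lambda(0)$. By (4), $\Lambda=\frac12z^\top Qz+O(|z|^3)$. Along a periodic trajectory the mean $\langle f\rangle$ vanishes, so (OP) gives

$$\langle\Lambda\rangle-\bar\mu^\top\langle g_I\rangle\ge0.\tag{6}$$

*Step 1: large inputs.* We claim that

$$\ell(0,u)+\bar\lambda^\top f(0,u)\ge\varepsilon|u|^2\qquad\text{whenever }(0,u)\in\mathbb Z.\tag{7}$$

By Assumption 1 and continuity, we may suppose that no mixed constraint is active at $(0,u)$. As $\Pi(0)$ is onto, the implicit function theorem gives $z_s=(x_s,u_s)=O(s)$ with
$$f(z_s)+sf(x_s,u)=0,\qquad g_I(z_s)=0.$$
For small $s>0$, both $z_s$ and $(x_s,u)$ lie in $\mathbb Z$. Mixing them in the ratio $1:s$ keeps the state at $x_s$. Thus (OP) yields
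$$0\le\Lambda(z_s)+s\,(\ell-\varepsilon q+\bar\lambda^\top f)(x_s,u).$$
Since $\Lambda(z_s)=O(s^2)$, inequality (7) follows.

*Step 2: small oscillations.* Let $\mathcal K$ be the set of unit vectors $\zeta=(\xi,v)\in\mathbb C^{n+m}$ such that either $\xi=0$, or $i\omega\xi=A\xi+Bv$ for some real $\omega$. This set is compact. We claim that

$$\zeta^*Q\zeta\ge0\qquad\text{on }\mathcal K\cap\ker G.\tag{8}$$

Suppose first that $\Pi(i\omega)\zeta=0$ with $\omega\ne0$. Put $z_1=\operatorname{Re}(\zeta e^{i\omega t})$ and fix $\delta>0$. Since $\Pi(0)$ and $\Pi(2i\omega)$ are onto, there is a real trigonometric polynomial $z_2=(x_2,u_2)$ with frequencies $0$ and $2\omega$ such that

$$\dot x_2=[A\ B]z_2+\tfrac12f''(0)[z_1,z_1],\qquad Gz_2+\tfrac12g_I''(0)[z_1,z_1]=-\delta\mathbf 1.\tag{9}$$

Then $\tilde z=sz_1+s^2z_2$ solves the dynamics up to $O(s^3)$, and $g_I(\tilde z)=-\delta s^2\mathbf 1+O(s^3)$.

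By (R1) there is $F_0$ such that $A+BF_0$ has no imaginary eigenvalue. The pair $\tilde z+(h,F_0h)$ solves the dynamics exactly if $\dot h=(A+BF_0)h+\varrho(t,h)$. Here the remainder satisfies $\varrho(t,0)=O(s^3)$ and has Lipschitz constant $O(s)$ on $|h|\le s$. The contraction principle gives a periodic solution $h=O(s^3)$. The corrected pair lies in $\mathbb Z$ for small $s$, and (6) becomes
$$\tfrac14s^2\zeta^*Q\zeta+\delta s^2\bar\mu^\top\mathbf 1+O(s^3)\ge0.$$
Divide by $s^2$ and let $s\to0$, then $\delta\to0$. The case $\omega=0$ follows by continuity, as $\ker\Pi(i\omega)$ has constant dimension.

If $\xi=0$, it suffices to consider real $\zeta$. Take the constant $z_1=\zeta$ and a constant solution $z_2$ of (9). Since $[A\ B]$ is onto, there is $h=O(s^3)$ such that $z^\pm=\pm s\zeta+s^2z_2+h$ satisfy $f(z^+)+f(z^-)=0$. These two points lie in $\mathbb Z$ and have the same state. Applying (6) to their equal mixture completes the proof of (8) in the same way.

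*Step 3: the storage function.* By (8) and compactness, $\hat Q=Q+2\varepsilon\,\mathrm{Id}+\kappa G^\top G$ is positive on $\mathcal K$ for large $\kappa$. We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996). It states that, if $A$ has no imaginary eigenvalue, positivity of $\hat Q$ on $\mathcal K$ is equivalent to the existence of $P=P^\top$ with

$$z^\top\hat Qz+2x^\top P(Ax+Bu)>0\qquad\text{for all }z\ne0.\tag{10}$$

The eigenvalue condition is met after the substitution $u\mapsto F_0x+u$.

Set $S_1=-\bar\lambda^\top x-\frac12x^\top Px$. Then $L=\Lambda+\varepsilon q-\bar\mu^\top g_I+x^\top Pf$. By strict complementarity, $-\bar\mu^\top g_I\ge\frac\kappa2|g_I|^2+2\gamma|g_I|$ near the origin in $\mathbb Z$, if $\gamma$ is small. Together with (10), this proves (5) near $z=0$. At all other points of $\mathbb Z\cap\{x=0\}$ we have $L>0$ by (7). Compactness now gives $R$, after decreasing $\gamma$. ∎

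The next step is global. It uses no rank condition and no control over trajectories away from $\bar x$.

**Lemma 2 (Local storage + (LC) ⇒ global storage).** *Let $\ell-\varepsilon q$ satisfy (OP) and (LC), and let (5) hold with $\gamma\le\varepsilon/3$. Then there is $S_2\in\mathcal C^\infty(\mathbb R^n)$ with $\nabla S_2^\top f\le w\doteq L-\gamma q$ on $\mathbb Z$.*

*Proof.* The cost $w-\gamma q$ differs from $\ell-2\gamma q$ by the derivative of $S_1$. So it satisfies (OP) and (LC).

A *$\delta$-chain* is a polygonal curve $x(\cdot)$ together with a piecewise constant function $z(t)=(y(t),u(t))\in\mathbb Z$ such that
$$\dot x=f(z(t)),\qquad\sup_t|x(t)-y(t)|<\delta.$$
Its cost is $\int w(z(t))\,dt$. If $\delta_k\to0$, any sequence of $\delta_k$-chains has a subsequence converging to a trajectory, with convergence of the costs on bounded intervals. This follows from the Arzelà–Ascoli theorem and weak\* compactness of Young measures. We show that the costs of $\delta$-chains are bounded below for some $\delta>0$.

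*Step 1.* Velocities are bounded. Hence there is $\eta>0$ such that $\gamma\int q\,dt\ge2\eta$ along any trajectory that passes from $|x|\le R/4$ to $|x|\ge R/2$. By (LC) we can therefore fix $\rho<R/4$ such that

$$\int w\,dt\ge\eta\tag{11}$$

for every trajectory that starts and ends in $|x|\le\rho$ and reaches $|x|\ge R/2$.

*Step 2.* Call a chain *outer* if $|x|\ge\rho$ throughout. There are $T_1,\delta_1>0$ such that every outer $\delta_1$-chain of duration $T_1$ has an initial piece of cost at least $1$. Otherwise, a limit with $T_1\to\infty$ and $\delta_1\to0$ gives a trajectory with $|x|\ge\rho$ and $\int_0^Tw\,dt\le1$ for all $T$. By (OP), however, its lower average of $w$ is at least $\gamma\rho^2$.

Removing such initial pieces repeatedly shows that an outer $\delta_1$-chain of duration $T$ costs at least

$$T/T_1-K_1,\qquad K_1\doteq1+T_1\max_{\mathbb Z}|w|.\tag{12}$$

*Step 3.* For some $\delta\le\min\{\delta_1,R/2\}$, every outer $\delta$-chain with both ends on the sphere $|x|=\rho$ has nonnegative cost. Otherwise take such chains of negative cost with $\delta_k\to0$. Each reaches $|x|\ge R/2$, because $w\ge0$ where $|y|\le R$. Their durations are bounded by (12). A limit then contradicts (11).

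Every $\delta$-chain splits into finitely many pieces: those in $|x|\le\rho$, where $w\ge0$; outer pieces with both ends on the sphere; and at most two further outer pieces. Its cost is therefore at least $-2K_1$.

*Step 4.* For $x\in\mathbb R^n$, let $W(x)$ be the infimal cost of $\delta$-chains ending at $x$, including the empty chain. Then $-2K_1\le W\le0$. A small translate of the curve of a chain is again a chain with the same cost. So $W$ is upper semicontinuous, hence measurable.

Let $z=(y,u)\in\mathbb Z$. Appending one segment to a chain gives
$$W(x+tf(z))-W(x)\le t\,w(z)$$
whenever $|x-y|<\delta/2$, $t>0$ and $t|f(z)|<\delta/2$. Let $S_2$ be the convolution of $W$ with a smooth probability density supported in $\{|h|<\delta/2\}$. Averaging gives $S_2(y+tf(z))-S_2(y)\le t\,w(z)$. Divide by $t$ and let $t\to0$. ∎

**Theorem 3 (Criterion for polynomial storage).** *Let $\bar z$ solve (3), and let (R1) and strict complementarity hold. A polynomial strict storage function exists if and only if $\ell-\varepsilon q$ satisfies (OP) and (LC) for some $\varepsilon>0$.*

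*Proof.* Necessity follows by integrating (sDI). Conversely, Lemmas 1 and 2 give $\nabla(S_1+S_2)^\top f\le\ell-\gamma q$ on $\mathbb Z$.

Approximate $S_2$ by a polynomial $p$ in the $\mathcal C^3$ norm on a ball containing $\mathbb X$. Adjust the terms of $p$ of degree at most two so that $p-S_2$ vanishes to second order at $0$. This leaves the third derivatives unchanged. Taylor's formula gives $|\nabla p-\nabla S_2|\le\delta|x|^2$ on $\mathbb X$, with $\delta$ as small as we wish. If $\delta\max_{\mathbb Z}|f|\le\gamma/2$, then $S=S_1+p$ satisfies (sDI) with constant $\gamma/2$. ∎

### 3.2 Removing the loop condition

If $\bar x$ is locally controllable at small cost, a nearly closed loop can be closed and repeated, so (OP) implies (LC). Active constraints may make this impossible. We therefore close loops at the price of a small constraint violation. Property (CO) charges this violation over the entire period, which may be very long. The proof below controls that charge by averaging over the scale at which loops are cut.

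**Lemma 4 ((CO) with a margin ⇒ (LC)).** *Let $\bar z$ be regular, let strict complementarity hold, and let $\ell-\varepsilon q$ satisfy (CO). Then $\ell-\gamma q$ satisfies (LC), where $\gamma$ is from Lemma 1.*

*Proof.* Put $\varphi=q+|g_I|$ and $w=L-\gamma q$. By (5),

$$w\ge\gamma\varphi\ \text{ on }\mathbb Z\cap\{|x|\le R\},\qquad\gamma\varphi\le w+Kq\ \text{ on }\mathbb Z.\tag{13}$$

*Step 1: a gauge on the states.* By (R3) there is $F$ such that $\hat A=A+BF$ satisfies $C_1\hat A=0$ and $C_2+D_2F=0$. Let $[E_1\ E_2]$ be a right inverse of $\tilde D$, partitioned like its rows, and let the columns of $E_0$ span $\ker\tilde D$. Every $z=(x,u)$ can be written with
$$u=Fx+E_0v+E_1C_1(Ax+Bu)+E_2(C_2x+D_2u)$$
for some $v$. The map $\pi=\mathrm{Id}-BE_1C_1$ projects onto $\ker C_1$, and
$$\pi(Ax+Bu)=\hat A\pi x+BE_0v+[\hat ABE_1\ \ BE_2]\,Gz.$$

Let $\mathcal R\subseteq\ker C_1$ be the controllable subspace of $(\hat A,BE_0)$. Let $Y$ be $\pi$ followed by the quotient map onto $\ker C_1/\mathcal R$. Then, for suitable matrices $A_0$ and $\Gamma$,
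$$Y(Ax+Bu)=A_0Yx+\Gamma Gz.$$
Since $Y$ is onto, a left eigenvector of $A_0$ with eigenvalue $s$ yields a nonzero left null vector of $\Pi(s)$. By (R1), $A_0$ has no imaginary eigenvalue.

Define
$$N(x)=|C_1x|+|Yx|+|x|^2.$$
On $\mathbb Z$ we have $f=Ax+Bu+O(q)$ and $Gz=O(\varphi)$. Hence $C_1x=O(\varphi)$ and $Yf=A_0Yx+O(\varphi)$. Along a trajectory, solve for the stable part of $Yx$ forward from time $0$, and for its unstable part backward from time $T$. With (13) this gives, uniformly in $T$,

$$\int_0^TN\,dt\le K\Big(1+\int_0^T\varphi\,dt\Big)\le K\Big(1+\int_0^Tw+Kq\,dt\Big).\tag{14}$$

*Step 2: closing loops.* We claim that every small $x$ can be joined to $0$, in either direction and in unit time, by a solution of the dynamics with $|z|\le K|x|$ and $g\le KN(x)\mathbf 1$.

Since $\mathcal R=\ker C_1\cap\ker Y$, we can write $x=\xi+h$ with $\xi\in\mathcal R$, $|\xi|\le|x|$ and $|h|\le KN(x)$. Inputs of the form $u=Fx+E_0v$ join $\xi$ to $0$ by a solution $\zeta$ of the linearized dynamics that is linear in $\xi$ and has $G\zeta=0$. By (R2) and the implicit function theorem, a uniform correction of size $O(|h|+|\xi|^2)$ turns $\zeta$ into an exact solution joining $x$ to $0$. Along it $g_I=O(N(x))$, and the other constraints remain inactive. The opposite direction is treated in the same way.

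Now take a trajectory of duration $\tau$ with $N\le\rho$ at both ends, where $\rho$ is small. Close it through $0$. The result has period $\tau+2$ and lies in $\{g\le K\rho\mathbf 1\}$. The two added arcs, and the values of $S_1$ at the ends, contribute $O(\sqrt\rho)$. Thus (CO) gives

$$\int_0^\tau L-\varepsilon q\,dt\ge-K(\rho\tau+\sqrt\rho).\tag{15}$$

*Step 3: averaging over scales.* Consider a trajectory on $[0,T]$ with $N\le\rho_1$ at both ends. Let $\rho\in[\rho_1,\rho_0]$, where $\rho_0\le R^2/4$ is a small constant. The set $\{t:N(x(t))>\rho\}$ is a union of open intervals. Call such an interval *large* if $|x|>R$ somewhere on it.

On a large interval, $\int q\,dt$ is bounded below by a positive constant. Since $\varepsilon\ge3\gamma$, for small $\rho_0$ inequality (15) gives $\int w\,dt\ge\gamma\int q\,dt-K\rho\tau$ on a large interval of length $\tau$. Outside the large intervals, $w\ge\gamma q$ by (13). Summing,
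$$\int_0^Tw\,dt\ge\gamma\int_0^Tq\,dt-K\rho\,\operatorname{meas}\{t:N(x(t))>\rho\}.$$

Average this inequality over $[\rho_1,\rho_0]$ with respect to $d\rho/\rho$. The average of the subtracted term is at most $K\int_0^TN\,dt/\log(\rho_0/\rho_1)$. By (14),
$$(1+\beta)\int_0^Tw\,dt\ge(\gamma-K\beta)\int_0^Tq\,dt-\beta,\qquad\beta\doteq\frac{K}{\log(\rho_0/\rho_1)}.$$
For small $\rho_1$ we obtain $\int_0^Tw\,dt\ge-\beta$. Hence $\int_0^T\ell-\gamma q\,dt\ge-\beta-K\sqrt{\rho_1}$, and this bound tends to $0$ with $\rho_1$. ∎

### 3.3 Generic strictness and regularity

We next show that the margin $\varepsilon$ is available for almost every cost. Up to a constant, adding $tq$ to the cost corresponds to the map
$$\sigma_t(a,c,\bar z)\doteq(a+t,\ c-2t\bar z,\ \bar z).$$

**Lemma 5 (Generic margin).** *Fix $f$ and $g$. Let $\Omega$ be a Borel set of triples $(a,c,\bar z)$ in which $\bar z$ solves (3) for the cost given by $(a,c)$. Suppose that $\sigma_t\Omega\subseteq\Omega$ for all $t\ge0$. Then, for almost every $(a,c)$, each $(a,c,\bar z)\in\Omega$ satisfies $\sigma_{-\varepsilon}(a,c,\bar z)\in\Omega$ for some $\varepsilon>0$.*

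*Proof.* The exceptional triples form the Borel set $\Omega_0=\Omega\setminus\bigcup_{k\ge1}\sigma_{1/k}\Omega$. Fix an integer $j$. For $a<j$ put
$$\mathcal C_a=\{c:(a,c,\bar z)\in\Omega_0\},\qquad\mathcal D_a=\{c-2(j-a)\bar z:(a,c,\bar z)\in\Omega_0\}.$$
These sets are continuous images of Borel sets, hence Lebesgue measurable.

If $(a,c,\bar z)$ and $(a,c',\bar z')$ lie in $\Omega$, minimality gives $(c-c')^\top(\bar z-\bar z')\le0$. Therefore
$$|c-c'-2(j-a)(\bar z-\bar z')|\ge|c-c'|.$$
So $\mathcal C_a$ is a $1$-Lipschitz image of $\mathcal D_a$.

The sets $\mathcal D_a$ are pairwise disjoint. Suppose that $(a,c,\bar z)$ and $(a',c',\bar z')$ in $\Omega_0$, with $a'<a<j$, give the same point $\hat c$. Then each of $\bar z$ and $\bar z'$ is the unique solution of (3) for the parameters $(j,\hat c)$. Hence $\bar z=\bar z'$ and $(a,c,\bar z)=\sigma_{a-a'}(a',c',\bar z')$. This contradicts the definition of $\Omega_0$.

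Only countably many disjoint measurable sets can have positive measure. Thus $\mathcal C_a$ is null for all but countably many $a<j$. As $j$ is arbitrary, Fubini's theorem finishes the proof. ∎

**Lemma 6 (Generic regularity).**

*(a) Fix $f$ and $g$. For almost every $(a,c)$, strict complementarity holds at each solution of (3) where $\Pi(0)$ has full row rank.*

*(b) Fix $r$. For almost every $(M,d,a,c)$, each solution of (3) is regular. If fewer than $m$ constraints are active there, then moreover $\Pi(s)$ has full row rank for all $s\in\mathbb C$.*

*Proof.* A smooth map between manifolds of equal dimension sends null sets to null sets. We apply this for each of the finitely many index sets $I$.

(a) The steady states with active set $I$ and $\Pi(0)$ onto form a manifold of dimension $m-|I|$. Solving (4) for $c$ gives a smooth map $(\bar z,a,\bar\lambda,\bar\mu)\mapsto(a,c)$ between manifolds of dimension $n+m+1$. The sets $\{\bar\mu_i=0\}$ are null in its domain.

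(b) The points with active set $I$ form a manifold $\mathbb Z_I$ of dimension $n+m-|I|$. By Sard's theorem, for each $M$ and almost every $d$, zero is a regular value of $f$ on every $\mathbb Z_I$. Then $\Pi(0)$ is onto at all steady states, so $|I|\le m$ and (4) holds at all minimizers.

Solving $f(\bar z)=0$ and (4) for $(d,c)$ gives a smooth map $(\bar z,M,a,\bar\lambda,\bar\mu)\mapsto(M,d,a,c)$, with $\bar z\in\mathbb Z_I$, between manifolds of equal dimension. For fixed $\bar z$, the matrix $[A\ B]$ is a translate of $M$. So it suffices to verify the rank conditions for fixed $G$ and almost every $[A\ B]$.

By Assumption 1 and $|I|\le m$, conditions (R2), (R3) and surjectivity of $\Pi(0)$ fail only on proper algebraic subsets. If $\Pi(0)$ is onto, then $\Pi(s)$ loses rank at only finitely many $s$. Replacing $A$ by $A+t\,\mathrm{Id}$ shifts these values by $t$. Hence (R1) holds almost everywhere.

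Finally, let $|I|<m$, and let the columns of $E$ be a basis of $\ker G$. Then $\Pi(s)$ loses rank exactly when $[A\ B]E-s[\mathrm{Id}\ 0]E$ does. This matrix has $n$ rows and at least $n+1$ columns. Rank-deficient complex matrices of that size have codimension at least two. Letting $s$ vary lowers the codimension by at most one. So the exceptional matrices $[A\ B]E$ lie in a proper algebraic subset. ∎

### 3.4 Equivalence of optimal operation and strict dissipativity

For polynomial data we add a redundant constraint $g_0=|z|^2-R_0^2$ with $g_0<0$ on $\mathbb Z$. Let $\mathcal Q$ be the set of polynomials $s-\sum_{i=0}^{n_g}s_ig_i$ in which $s$ and the $s_i$ are sums of squares.

We use the following result of Marshall (2008, Theorem 9.5.3), in the formulation of Nie (2014). Let $p\ge0$ on $\mathbb Z$ be a polynomial. Suppose that at each of its zeros in $\mathbb Z$, the problem $\min_{\mathbb Z}p$ satisfies linear independence of the active gradients, strict complementarity, and the second-order sufficient condition. Then $p\in\mathcal Q$.

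**Theorem 7 (Generic equivalence).** *Let Assumption 1 hold. Consider the following statements about a steady state $\bar z$, the last one only if $f^0,g^0,\ell^0$ are polynomials.*

1. *The system is optimally operated at $\bar z$, i.e. (OP) holds.*
2. *The OCP is dissipative at $\bar z$.*
3. *There is a polynomial strict storage function at $\bar z$.*
4. *There are a polynomial $S$ and $\gamma>0$ with $\ell-\ell(\bar z)-\gamma q-\nabla S^\top f\in\mathcal Q$.*

*(a) For every $(M,d)$ and almost every $(r,a,c)$, these statements are equivalent at every regular steady state.*

*(b) For almost every $(M,d,r,a,c)$, they are equivalent at every steady state.*

*Proof.* The implications 4 ⇒ 3 ⇒ 2 ⇒ 1 always hold.

*1 ⇒ 3.* Fix $(M,d)$. Let $\Psi(r,a,c)\in(-\infty,\infty]$ be the infimum of the lower average cost over all trajectories on $[0,\infty)$. It is nonincreasing in $r$. For fixed $r$ it is either Lipschitz in $(a,c)$ or identically $\infty$. Hence it is a Borel function.

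Monotone functions are differentiable almost everywhere. So, for almost every $r$ and almost every $(a,c)$, the function $\Psi$ is either infinite or has a finite derivative in $r$. Property (OP) means $\Psi=\ell(\bar z)$. For these parameters it therefore implies (CO).

Fix such an $r$, and let $\Omega$ be the set of triples satisfying (CO). For fixed $K_0$ and $\delta_0$ this condition is closed, so $\Omega$ is a countable union of closed sets. It is preserved by $\sigma_t$ for $t\ge0$. By Lemmas 5 and 6(a), for almost every $(a,c)$ and each regular $\bar z$ satisfying (OP), some cost $\ell-\varepsilon q$ satisfies (CO) and strict complementarity holds. By Lemma 4, a cost $\ell-\gamma q$ satisfies (OP) and (LC). Theorem 3 gives statement 3.

*3 ⇒ 4.* For the same parameters, take $S$ and $\gamma$ from (sDI). The polynomial $p=\ell-\ell(\bar z)-\frac\gamma2q-\nabla S^\top f$ satisfies $p\ge\frac\gamma2q$ on $\mathbb Z$, and $\bar z$ is its only zero there. Its first-order optimality condition is (4) with $-\nabla S(\bar x)$ in place of $\bar\lambda$. By uniqueness of the multipliers,

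$$\bar\lambda=-\nabla S(\bar x),\tag{16}$$

and the constraint multiplier of $p$ is $\bar\mu>0$. Quadratic growth on the manifold $\{g_I=0\}$ gives the second-order sufficient condition. Hence $p\in\mathcal Q$.

*The exceptional sets.* Consider the sets of parameters for which, respectively: (3) has a regular solution; some trajectory outperforms all steady states on average; statement 3 holds at some steady state. Trajectories with compact constraints form a compact metrizable space. Thus all three sets are projections of Borel subsets of Polish spaces, and so they are Lebesgue measurable.

Statement 3 makes $\bar z$ the only solution of (3). Hence 1 ⇒ 3 fails at a regular steady state exactly on the first set minus the other two. The sets on which the conclusions of Lemma 6 fail are also projections of Borel sets. Fubini's theorem now gives (a). Together with Lemma 6(b) it gives (b). ∎

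For polynomial data, let $h_k$ be the supremum of the numbers $h$ such that $\ell-h-\nabla S^\top f\in\mathcal Q$, with $S$ and all sums of squares of degree at most $k$. Each $h_k$ is the value of a semidefinite program and a lower bound on the optimal average cost. As $q$ is a sum of squares, statement 4 yields the following.

**Corollary 8 (Finite convergence).** *Let the data be polynomial. For almost every $(M,d,r,a,c)$ for which the system is optimally operated at a steady state $\bar z$, we have $h_k=\ell(\bar z)$ for all large $k$, and the supremum is attained.*

**Remark 1 (Perturbing only the cost).** Fix $f$ and $g$. For almost every $(a,c)$ and every steady state satisfying (R1), a storage function that is continuous at $\bar x$ can be replaced by a polynomial strict one. This covers uncontrollable systems and state constraints of higher order.

To see it, apply Lemmas 5 and 6(a) and Theorem 3 with $\Omega$ defined by (OP) and (LC). This set is Borel, because for fixed $\rho$ the infimum of the integrals in (LC) is upper semicontinuous in $(a,c,\bar z)$.

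### 3.5 Infinite-horizon transversality conditions

Let $H=\lambda_0\ell+\lambda^\top f+\mu^\top g$. Away from state constraints, the maximum principle provides multipliers with $\lambda_0\ge0$, $(\lambda_0,\lambda(t))\ne0$ and

$$\dot\lambda=-H_x,\qquad H_u=0,\qquad\mu\ge0,\qquad\mu^\top g=0.\tag{17}$$

**Proposition 9 ((sDI) ⇒ adjoint convergence).** *Let (sDI) and (R1) hold, and let no state constraint be active at $\bar z$. Let $z^\star$ be an ordinary trajectory with $\liminf_{T\to\infty}\int_0^T\ell-\ell(\bar z)\,dt<\infty$. Then $x^\star(t)\to\bar x$.*

*Suppose also that (17) holds along $z^\star$ for large $t$, and that either $\lambda_0>0$ and $\lambda$ is bounded, or $\Pi(s)$ has full row rank for all $s\in\mathbb C$. Then $\lambda_0>0$ and*
$$\lim_{t\to\infty}\lambda(t)/\lambda_0=\bar\lambda=-\nabla S(\bar x).$$

*Proof.* Integrating (sDI) gives $z^\star-\bar z\in\mathcal L^2$. Since $x^\star$ is Lipschitz, it converges to $\bar x$. For large $t$ only mixed constraints can be active. So $H_u=0$ and Assumption 1 give $|\mu|\le K(\lambda_0+|\lambda|)$, and the same bound follows for $|\dot\lambda|$.

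Take $t_k\to\infty$. Shift the multipliers by $t_k$ and divide them by $\lambda_0+|\lambda(t_k)|$. Along a subsequence, the adjoints converge locally uniformly on $\mathbb R$, and the constraint multipliers converge locally weak\*. The limit $(p_0,p,\hat\mu)$ has $p_0+|p(0)|=1$. It solves (17) along the constant pair $\bar z$, because $z^\star(t_k+\cdot)\to\bar z$ locally in $\mathcal L^2$.

Subtracting $p_0(\bar\lambda,\bar\mu)$ gives a solution of
$$\dot{\tilde p}=-A^\top\tilde p-C^\top\tilde\mu,\qquad0=B^\top\tilde p+D^\top\tilde\mu.$$
Since $D$ has full row rank, $\tilde\mu$ can be eliminated. Thus $\tilde p$ evolves in the unobservable subspace of a linear system. The eigenvalues on that subspace are numbers $-s$ for which $\Pi(s)$ loses rank.

In the first case $\tilde p$ is bounded on $\mathbb R$, so it vanishes by (R1). In the second case the subspace is trivial. Hence $p(0)=p_0\bar\lambda$, which forces $p_0>0$. As the sequence was arbitrary, the claim follows with (16). ∎

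The cost hypothesis holds for an optimal solution whenever $\bar z$ can be approached exponentially from its initial state. By Theorem 7 and Lemma 6(b), the hypotheses on the problem hold, with the second alternative, for almost every OCP that is optimally operated at a steady state with fewer than $m$ active constraints, none of them a state constraint.

**Example 3 (Condition (R1) is needed).** Let $\dot x=(x_2,\,u-x_1)$ and $\ell=u+\frac12|z|^2$, with $u\in[0,1]$ and $|x|\le1$. Then (sDI) holds at the origin with $S=0$. The pair $(A,B)$ is controllable, and $\bar\lambda=0$ is the unique multiplier. However, $\Pi(\pm i)$ is singular.

Small initial states can be steered to the origin at small cost (Brammer, 1972). Their optimal solutions therefore converge and avoid the state constraint. For $\lambda_0=1$, the optimal input is the projection of $-1-\lambda_2$ onto $[0,1]$.

Suppose that $\lambda\to0$. Then eventually $u=0$, so $|x|$ is constant and hence zero. From then on $|\lambda|$ is constant and hence zero as well. Backward uniqueness for the Lipschitz optimality system gives $x(0)=0$. So for small $x(0)\ne0$, no normal adjoint tends to $\bar\lambda$.

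## 4 Discussion

### 4.1 Overview of results

Each parameter in (2) has one task. The offset $r$ turns (OP) into (CO), which replaces constrained controllability. The cost parameters $(a,c)$ supply the quadratic margin and strict complementarity. The parameters $(M,d)$ serve only to enforce the rank conditions. Example 1 shows that a null set must be excluded. Example 2 shows that (R2) cannot be dropped from Theorem 7(a).

The results have limits. They give no bound on the degree of $S$. A prescribed problem may lie in the exceptional set, and so may a class of measure zero, such as costs that are affine in $u$. For an individual problem, Theorem 3 is the applicable statement. Property (OP) includes relaxed inputs, as it must, since (sDI) also restricts relaxed trajectories. Problems whose optimal operation is not stationary are not covered.

### 4.2 Links to existing results

*Converse dissipativity theorems.* Müller et al. (2015) derive dissipativity from optimal steady-state operation on sets of states that can be steered to and from the steady state. Faulwasser et al. (2017) give the continuous-time version. That paper and Grüne and Müller (2016) obtain strict dissipativity from turnpike properties under additional hypotheses. These results do not provide smooth storage functions. Theorem 7 starts from (OP) alone and holds on all of $\mathbb Z$, at the price of a null set.

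*Regularity of storage functions.* Rosier and Sontag (2000) show that dissipative systems may lack differentiable storage functions. The closest positive result known to us is due to Bernard (2007). It gives smooth critical subsolutions for Tonelli Hamiltonians whose Aubry set consists of finitely many hyperbolic equilibria or periodic orbits. That setting is fully actuated and unconstrained. The final approximation in Theorem 3 follows the idea that Peet (2009) used for Lyapunov functions.

*Sums of squares.* Linear programming duality shows that smooth functions certify the optimal average cost up to any positive error (Gaitsgory and Quincampoix, 2009; Tobasco et al., 2018). Such approximate certificates do not give (DI). SOS searches for storage functions appear in Faulwasser et al. (2017) and Berberich et al. (2020). Corollary 8 is a dynamic counterpart of the generic finite convergence theorem of Nie (2014) for static polynomial optimization.

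*Transversality.* The limit $\lambda\to\bar\lambda$ as an answer to Halkin's question is due to Faulwasser and Kellett (2021), who also discuss (16). Proposition 9 adapts their observability argument. Example 3 shows that their rank condition on $(A,B)$ does not suffice when constraints are active. Theorem 7 shows that their hypotheses of strictness and of a smooth storage function follow generically from (OP).

*Methods.* Step 2 of Lemma 1 is a constrained form of the $\pi$-test of periodic control (Bernstein and Gilbert, 1980). The smoothing in Lemma 2 adapts the shaking of coefficients of Krylov (2000). Calmness at almost every constraint level goes back to Clarke (1976), and Lemma 6 follows the approach of Spingarn and Rockafellar (1979). Lemma 5 is modelled on proofs that the endpoints of transport rays form a null set, as in Bianchini and Cavalletti (2013).

## 5 Conclusions

For almost every member of the family (2), under Assumption 1 and with relaxed inputs, optimal operation at a steady state is equivalent to strict dissipativity with a polynomial storage function. For polynomial data, this property is then certified by a semidefinite program of finite size. In this generic sense, the link between trajectories and algebraic certificates that Willems found for linear-quadratic problems extends to constrained nonlinear OCPs. Degree bounds, and a version that stays within the class of singular problems, remain open.
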